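# Minimax Complexity of Finding a Performatively Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In performative reinforcement learning, the deployed policy changes the transitions and rewards. Chen and Huang (2025) find an $\epsilon$-performatively optimal (PO) policy when an entropy regularizer dominates this effect. They use $\tilde O(\epsilon^{-4})$ policy evaluations of accuracy $O(\epsilon^2)$, which amounts to $\tilde O(\epsilon^{-8})$ samples, and their constants are exponential in the horizon. We measure dominance by a ratio $\kappa$. With $S$ states and $A$ actions, their condition forces $\kappa\le0.6/S$. For every fixed $\kappa<1$, we give a zeroth-order soft policy iteration (0-SPI) algorithm that needs **$O(SA\log(1/\epsilon))$ evaluations** of accuracy nearly linear in $\epsilon$. With regularization strength at most one, its sample-based version needs **$\tilde O(\kappa^2S^2/((1-\gamma)^3\epsilon^2))$ transitions**. Both bounds carry an additive start-up cost polynomial in the problem parameters. For small $\epsilon$, we prove lower bounds that match both up to logarithmic factors. For every $\kappa>1$, the number of evaluations must be exponential in $S$.

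## 1 Introduction

An agent often alters the environment in which it is deployed. Users adapt to a recommender, and drivers adapt to autonomous cars. Mandal et al. (2023) model this by a Markov decision process whose transition kernel and reward depend on the deployed policy. They and most of their successors (Rank et al., 2024; Mandal and Radanovic, 2025; Mandal, 2026) seek *performatively stable* solutions, which are optimal once the environment they induce is frozen. A stable policy can be worse than a *performatively optimal (PO)* policy, which has the highest value after the environment responds.

Chen and Huang (2025) gave the first finite-time guarantee for PO policies, using a zeroth-order Frank–Wolfe (0-FW) algorithm under a regularizer dominance condition. Basu et al. (2026) then analyzed a policy gradient method. It uses derivatives of the environment, and its guarantee contains a non-vanishing additive error.

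To our knowledge, the 0-FW bound remains the best one for reaching arbitrary accuracy with an unknown environment map. It is a high power of $1/\epsilon$, it grows exponentially with $1/(1-\gamma)$, and no lower bound accompanies it. This leaves the following question.

> **Q:** *How many evaluations and samples does a PO policy require, and how much regularization makes the problem tractable?*

### 1.1 Our Contributions

- **A weaker dominance condition.** We expand the objective in KL divergences with a two-sided error controlled by one ratio $\kappa$. This gives gradient dominance for all $\kappa<1$ (Section 3).
- **Estimators adapted to the entropy.** The first recovers the gradient and a step size for every state from scalar evaluations. The second uses trajectories, and its leading cost depends only logarithmically on the number of actions. Neither needs an exponentially small lower bound on the policy (Section 4.1).
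- **A faster algorithm.** 0-SPI reduces the evaluations from $\tilde O(\epsilon^{-4})$ to $O(\log(1/\epsilon))$ and the samples from $\tilde O(\epsilon^{-8})$ to $\tilde O(\epsilon^{-2})$. All other dependence is polynomial (Theorem 2, our main result).
- **Matching lower bounds.** For small $\epsilon$, the sample bound is tight up to logarithms in $\epsilon,S,A,\kappa$ and the horizon simultaneously. The evaluation bound is tight up to a factor $\log A$, and the threshold $\kappa=1$ cannot be raised (Section 5).

## 2 Preliminary: Performative Reinforcement Learning

### 2.1 Problem Formulation

There are $S$ states, $A\ge2$ actions, an initial distribution $\rho$, a discount $\gamma\in(0,1)$ and a regularization strength $\lambda>0$. Put $H=1/(1-\gamma)$ and $B=1+\lambda\log A$.

Let $\Pi$ be the set of policies, $\pi_s=\pi(\cdot|s)$, and $\Pi_\Delta=\{\pi\in\Pi:\pi(a|s)\ge\Delta\ \forall s,a\}$. Differences of policies lie in $\mathcal L_0=\{u:\sum_au(s,a)=0\ \forall s\}$, and derivatives are taken along $\mathcal L_0$. The norm $\|\cdot\|$ is Euclidean.

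Deploying $\pi$ induces a kernel $p_\pi$ and rewards $r_\pi(s,a)\in[0,1]$. Let $d_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ under $(\pi,p_\pi,\rho)$, with state marginal $d_\pi(s)$. The performative value is $V(\pi)=Hf(\pi)$, where
$$f(\pi)=\sum_{s,a}d_\pi(s,a)\,[r_\pi(s,a)-\lambda\log\pi(a|s)]\in[0,B].$$
Write $\mathcal E(\pi)=\max_\Pi f-f(\pi)$. A policy is **$\epsilon$-PO** if $H\mathcal E(\pi)\le\epsilon$.

**Assumption 1 (Sensitivity).** $\|p_{\pi'}-p_\pi\|\le\epsilon_p\|\pi'-\pi\|$ and $\|r_{\pi'}-r_\pi\|\le\epsilon_r\|\pi'-\pi\|$.

**Assumption 2 (Smoothness).** Each entry of $p_\pi$ has an $L_p$-Lipschitz gradient in $\pi$, and each entry of $r_\pi$ has an $L_r$-Lipschitz gradient.

**Assumption 3 (Coverage).** $d_\pi(s)\ge D>0$ for all $\pi$ and $s$.

These are the assumptions of Chen and Huang, except that they require coverage under every kernel. Note that $D\le1/S$.

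The maps $p_\pi,r_\pi$ are unknown, and we consider two kinds of access.

- In the **evaluation model**, used by Chen and Huang, a query $\pi$ returns any number within $\epsilon_V$ of $V(\pi)$.
- In the **sample model**, the learner deploys a policy and observes an episode from $\rho$ of any chosen length. The cost is the total number of transitions.

### 2.2 The Existing Guarantee for a PO Policy

The dominance condition $\mu\ge0$ of Chen and Huang reads
$$\lambda\ge\frac{6\gamma SBH^2}{D^2}\Big[\epsilon_p(\sqrt A+\gamma\epsilon_p\sqrt S)+\frac{L_p}H\Big]+\frac{L_r+4H\epsilon_r(\sqrt A+\epsilon_p\sqrt S)}{D^3}.\tag{1}$$
Under (1), their Theorem 4 finds an $\epsilon$-PO policy with $\tilde O(\pi_{\min}^{-3}\epsilon^{-4})$ evaluations of accuracy $O(\pi_{\min}\epsilon^2)$, up to polynomial factors. Their constant $\pi_{\min}$ is at most $A^{-H}e^{-H/\lambda}$. Estimating one value from trajectories costs order $\epsilon_V^{-2}$ samples, so the total is of order $\epsilon^{-8}$.

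## 3 Properties of the Entropy Regularized Objective

### 3.1 A Weaker Dominance Condition

Put $\epsilon_q=\epsilon_r+\frac12\gamma\sqrt SHB\epsilon_p$ and $L=L_r+\frac12\gamma SHBL_p$.

**Definition 1.** For $\kappa>0$, an instance is *$\kappa$-dominated* if Assumptions 1–3 hold and
$$\frac L{2D}+\frac{3H\epsilon_q}{D^{3/2}}\le\kappa\lambda.\tag{2}$$

**Remark.** Condition (1) implies (2) with $\kappa=0.6/S$. To see this, drop the quadratic terms from (1) and compare the coefficients of $L_r,L_p,\epsilon_r,\epsilon_p$. The ratios of those in (2) to those in (1) are
$$\frac{D^2}2,\qquad\frac D{24},\qquad\frac{3D^{3/2}}{4\sqrt A},\qquad\frac{\sqrt D}{4\sqrt{SA}},$$
and each is at most $0.6/S$.

The learner knows $S,A,\gamma,\lambda,D,\kappa$. We collect these parameters in
$$P=\frac{2SAH(\lambda+1/\lambda)}{D\,\kappa\,|1-\kappa|}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. In our bounds, $\tilde O$ hides powers of $\log(P/(\epsilon\eta))$, where $\eta$ is the failure probability.

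### 3.2 Two-Sided Expansion and Gradient Dominance

Fix $\pi$, and let $v\in[0,HB]^S$ be its regularized state-value function in its own environment. Holding $v$ fixed, define
$$q_{\pi'}(s,a)=r_{\pi'}(s,a)+\gamma\sum_{s'}p_{\pi'}(s'|s,a)v(s'),\qquad\Gamma=\nabla_{\pi'}\langle d_\pi,q_{\pi'}\rangle\big|_{\pi'=\pi}\in\mathcal L_0.$$
The *target* of $\pi$ is the policy
$$y(a|s)\propto\exp\Big(\frac{q_\pi(s,a)+\Gamma(s,a)/d_\pi(s)}\lambda\Big).\tag{3}$$
Without $\Gamma$, this is the soft policy iteration update. The vector $\Gamma$ accounts for the response of the environment. Put $k_s=\mathrm{KL}(\pi_s\|y_s)$.

**Theorem 1 (Two-sided expansion).** Suppose the instance is $\kappa$-dominated with $\kappa\le1$. For $\pi,\pi'\in\Pi$, let $u=\pi'-\pi$ and $W^2=\sum_sd_{\pi'}(s)\|u_s\|_1^2$. Then
$$f(\pi')-f(\pi)=\lambda\sum_sd_{\pi'}(s)\big[k_s-\mathrm{KL}(\pi'_s\|y_s)\big]+R,\qquad|R|\le\frac{\kappa\lambda}2W^2.\tag{4}$$

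If $\pi$ is positive, put $G_s=\lambda\log(y_s/\pi_s)$. Then (4) becomes
$$f(\pi')-f(\pi)=\sum_sd_{\pi'}(s)\big[\langle G_s,u_s\rangle-\lambda\mathrm{KL}(\pi'_s\|\pi_s)\big]+R.\tag{5}$$
Thus $g_s=d_\pi(s)G_s$ is the gradient of $f$. A *version* of $g$ is any vector obtained by adding a constant to each block $g_s$.

**Corollary 1 (Gradient dominance).** If $\kappa<1$, the PO policy $\pi^*$ is unique, and every $\pi$ satisfies
$$(1-\kappa)\lambda D\sum_sk_s\le\mathcal E(\pi)\le\frac\lambda{1-\kappa}\sum_sd_{\pi^*}(s)k_s,\tag{6}$$
$$|d_\pi(s)-d_{\pi^*}(s)|\le H\sqrt{\frac{2\mathcal E(\pi)}{\lambda(1-\kappa)}}.\tag{7}$$

**Intuition and novelty for Theorem 1.** Chen and Huang bound the curvature of the whole objective in the Euclidean norm, and this bound blows up near the boundary of $\Pi$. We keep the entropy and the new occupancy measure exact, and approximate only the response of the environment. The same quantities $k_s$ then control both the remaining error and the gain from moving to $y$.

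## 4 Zeroth-Order Soft Policy Iteration (0-SPI)

In this section the instance is $\kappa$-dominated with $\kappa<1$, and $\epsilon,\eta\in(0,1/2]$. Fix sufficiently small absolute constants $c_1,c_2$ and then sufficiently large absolute constants $C_1,C_2,C_3$, in that order. Set
$$\Lambda=\frac{HB}\lambda+\log A+3,\quad\mathcal E_0=P^{-C_1},\quad\delta=c_2(1-\kappa)^3\min\Big\{\frac\epsilon H,P^{-C_2}\Big\},\quad\Delta=\frac\delta{\lambda A\Lambda}.$$
Let $\tau=c_1\kappa(1-\kappa)^2$ in the evaluation model and $\tau=c_1(1-\kappa)^2$ in the sample model. For a distribution $x$ on actions, write $[x]_\Delta=(1-A\Delta)x+\Delta\mathbf 1$. For policies this operation is applied in each state.

### 4.1 Gradient and Step Size Estimation

Since $y_s\propto\pi_s\exp(g_s/(\lambda d_\pi(s)))$, we need an estimate $\hat g$ of $g$ and weights $w_s$ that stand in for $d_\pi(s)$.

**Definition 2.** Put $m_s=\min_a\pi(a|s)$ and $\theta_s=d_\pi(s)/w_s$. The pair $(\hat g,w)$ is *accurate at $\pi$* if, for all $s$ and some version of $g$,
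$$\frac{1-\kappa}4\le\theta_s\le1,\qquad(1-\theta_s)\log\frac1{m_s}\le4\kappa,\tag{8}$$
$$\|\hat g-g\|_\infty\le\tau\lambda D,\qquad\sum_{s,a}\pi(a|s)\,(\hat g-g)(s,a)^2\le\tau\lambda D\delta.\tag{9}$$

**Proposition 1 (Evaluations).** Let $\pi\in\Pi_\Delta$ and $\mathcal E(\pi)\le\mathcal E_0$. An accurate pair can be computed deterministically from at most $2SA$ values of $f$, each with error at most $\sigma=\delta/(P\log(1/\delta))^{C_3}$.

**Proposition 2 (Samples).** Let $\pi\in\Pi_\Delta$. With probability at least $1-\eta$, an accurate pair can be computed from $\tilde O\big(H\kappa^2S^2B^2/(\tau\delta)^2\big)$ transitions.

**Intuition and novelty for Propositions 1 and 2.** Scalar evaluations do not reveal $d_\pi(s)$, so we read it approximately from the curvature of $f$. We probe the least likely action, where the entropy dominates most. The estimate is then sharpest exactly when (8) demands it.

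With samples, the quadratic form in (9) has trace at most $S$, although its dimension is about $SA$. We split its spectrum dyadically and use a different smoothing radius on each block. This removes the polynomial dependence on $A$.

### 4.2 The Algorithm and Its Convergence

> **Algorithm 1 (0-SPI).**
> 1. Compute $\pi\in\Pi_\Delta$ with $\mathcal E(\pi)\le\mathcal E_0$ by the warm start in Appendix F.
> 2. Repeat $T$ times:
>    - Obtain $(\hat g,w)$ at $\pi$ from Proposition 1 or 2.
>    - For each $s$, let $x_s\propto\pi_s\exp(\hat g_s/(\lambda w_s))$ and set $\pi_s\leftarrow[x_s]_\Delta$.
> 3. Output $\pi$.

**Theorem 2 (Main result).** On every $\kappa$-dominated instance with $\kappa<1$, Algorithm 1, with $T$ as in Appendix F, has the following guarantees.

**(a)** In the evaluation model with $\epsilon_V=\epsilon/(P\log(1/\epsilon))^C$, it deterministically outputs an $\epsilon$-PO policy. The number of evaluations is
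$$O\Big(\frac{SA\log(1/\epsilon)}{(1-\kappa)^3\log(2/\kappa)}\Big)+P^C.$$

**(b)** In the sample model, it outputs an $\epsilon$-PO policy with probability at least $1-\eta$. The number of transitions is
$$\tilde O\Big(\frac{\kappa^2S^2B^2}{(1-\kappa)^{13}(1-\gamma)^3\epsilon^2}+P^C\Big).$$

**Comparison with existing works.** The three middle rows show the dependence on $\epsilon$.

| | 0-FW (Chen and Huang) | 0-SPI |
|---|---|---|
| Condition | (1), which forces $\kappa\le0.6/S$ | $\kappa<1$ |
| Evaluations | $\tilde O(\epsilon^{-4})$ | $O(\log(1/\epsilon))$ |
| Tolerated evaluation error | order $\epsilon^2$ | $\epsilon/\mathrm{polylog}(1/\epsilon)$ |
| Transitions | $\tilde O(\epsilon^{-8})$ | $\tilde O(\epsilon^{-2})$ |
| Dependence on $H$ and $1/\lambda$ | exponential | polynomial |

Under (1) we may take $\kappa=0.6/S$. The leading term in (b) is then $\tilde O(B^2H^3/\epsilon^2)$, with no polynomial dependence on $S$, $A$ or $1/D$.

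## 5 Lower Bounds

Fix $S,A,\gamma,\lambda,D,\kappa$. Call an algorithm *correct* if it outputs an $\epsilon$-PO policy with probability at least $0.95$ on every $\kappa$-dominated instance with these parameters. It may be randomized and adaptive, and its cost is measured in the worst case.

**Theorem 3.** There is an absolute constant $C$ such that the following hold for $\epsilon\le P^{-C}$.

**(a)** Let $\kappa<1$, $\gamma\ge1/2$, $S$ be even and $D=1/(2S)$. A correct algorithm needs
$$\Omega\Big(\frac{\kappa^2S^2}{B^2(1-\gamma)^3\epsilon^2}\Big)$$
transitions. In the evaluation model, no algorithm is correct if $\epsilon_V\ge320AB^2\epsilon/\kappa$.

**(b)** Let $\kappa<1$ and $D=1/S$. A correct algorithm needs $\Omega\big(SA\log(1/\epsilon)/\log(A/\kappa)\big)$ evaluations.

**(c)** Let $1<\kappa\le2$, $A=2$ and $D=1/S$. A correct algorithm needs at least $(P^C\epsilon)^{-S/2}$ evaluations.

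Parts (b) and (c) hold even if each query reveals $p_\pi$ and $r_\pi$ exactly.

**Implications.** In the setting of (a), suppose that $\lambda\le1$ and $\kappa$ is bounded away from one. For $\epsilon\le P^{-C}$, the minimax sample complexity is then
$$\tilde\Theta\Big(\frac{\kappa^2S^2}{(1-\gamma)^3\epsilon^2}\Big).$$

The instances in (a) and (b) have uniform $\rho$, so they satisfy the coverage assumption of Chen and Huang with constant $1/(SH)$. They also have $\epsilon_p\epsilon_r=0$, and so satisfy (1) with that constant once $\kappa\le(SAH)^{-C}$. Our rates in $\epsilon$ are therefore optimal, up to logarithms for samples, within their original class as well.

## 6 Conclusion

We determined the evaluation and sample complexity of finding a PO policy at small accuracy, up to logarithmic factors, under a dominance condition whose threshold cannot be raised.

Some questions remain. We did not optimize the start-up cost $P^C$ or the powers of $1-\kappa$. Theorem 3(c) shows that the curvature term in (2) is sharp, but the coefficient of $\epsilon_q$ may be improvable. Chen and Huang also prove convergence to a stationary policy without dominance, and we do not revisit that statement.

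# Appendix

## A Related Works

**Policy optimization.** Theorem 1 starts from the performance difference argument of Kakade and Langford (2002), of which Basu et al. (2026) give a performative version. For fixed environments, KL forms of the optimality gap and linear convergence under entropy regularization appear in Mei et al. (2020) and Cen et al. (2022). Our warm start is the Frank–Wolfe scheme of Chen and Huang, run with a polynomial floor.

**Performative prediction.** Perdomo et al. (2020) introduced the framework. Izzo et al. (2021) estimate the response term of the gradient, and Miller et al. (2021) show that curvature can dominate the distribution shift. Anagnostides et al. (2026) establish a computational phase transition for stable points. Ours concerns queries and optimal policies.

**Zeroth-order optimization.** The spherical estimator is from Nemirovski and Yudin (1983) and Flaxman et al. (2005). The rate $\epsilon^{-2}$ and hypercube lower bounds are known for noisy smooth strongly convex functions (Shamir, 2013; Akhavan et al., 2020), and Theorem 3(a) adapts that method to transition kernels.

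Zhang et al. (2026) and Wu et al. (2026) prove exact-value lower bounds for general convex classes. Theorem 3(b) is a counterpart for performative objectives, included to certify Theorem 2(a). Nested localization and hidden bumps are classical lower-bound devices (Nemirovski and Yudin, 1983). Upper bounds for convex problems do not apply directly here, since $f$ need not be concave and its gradient is unbounded.

## B Supporting Lemmas

For distributions $x,z$, we use the standard inequalities
$$\max\Big\{\tfrac12\|x-z\|_1^2,\ \sum(\sqrt x-\sqrt z)^2\Big\}\le\mathrm{KL}(x\|z)\le\sum\frac{(x-z)^2}z.$$
A vector $u$ with zero sum satisfies $\|u\|_\infty\le\frac12\|u\|_1$ and $\|u\|^2\le\frac12\|u\|_1^2$.

When $\kappa\le1$, condition (2) and $B\ge\lambda\log2$ give
$$L\le2\kappa\lambda D,\qquad\epsilon_q\le\lambda D^{3/2}/3,\qquad\gamma\sqrt S\epsilon_p\le2\epsilon_q/B\le\sqrt D.\tag{10}$$

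**Lemma 1.** In the setting of Theorem 1, write $d=d_\pi$ and $d'=d_{\pi'}$. Then
$$\|u\|\le\frac W{\sqrt{2D}},\qquad\sum_{s,a}|d'(s,a)-d(s,a)|\le1.71HW,\qquad\max_s|d'(s)-d(s)|\le0.86HW.$$

*Proof.* The first bound follows from $\|u\|^2\le\frac12\sum_s\|u_s\|_1^2$ and coverage.

Let $M,M'$ be the state transition matrices of $\pi,\pi'$ in their own environments. As row vectors on states,
$$d'-d=\gamma d'(M'-M)+\gamma(d'-d)M.$$
Row $s$ of $M'-M$ has $\ell_1$ norm at most $\|u_s\|_1+\sqrt S\epsilon_p\|u\|$. Also $\sum_sd'(s)\|u_s\|_1\le W$ by Jensen's inequality. With (10), this gives
$$\sum_s|d'(s)-d(s)|\le\gamma HW+HW/\sqrt2.$$
Passing to state-action pairs adds at most $W$, and $1+\gamma H=H$. The last bound holds because $d'-d$ has zero sum. ∎

**Lemma 2.** Let $z,y$ be positive distributions, $l=\log(z/y)$ and $\zeta=\mathrm{KL}(z\|y)$. For every vector $\upsilon$,
$$\sum z|\upsilon l|\le\Big(3\zeta\sum z\upsilon^2\Big)^{1/2}+3\zeta\|\upsilon\|_\infty.$$

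*Proof.* We have $\zeta=\sum z(l-1+e^{-l})\ge\frac13\sum z\min\{l^2,|l|\}$. Use Cauchy–Schwarz where $|l|\le1$, and bound $|\upsilon|$ by its maximum elsewhere. ∎

The next lemma describes one inexact update in one state. Define
$$\chi_0=\frac{1-\kappa}{1+144e^8\kappa^2/(1-\kappa)},\qquad\text{so that}\quad\chi_0\ge c(1-\kappa)^2,\quad1-\chi_0\le C\kappa.$$

**Lemma 3.** Let $\kappa<1$, and let $\pi,y$ be positive distributions on actions. Put $m=\min_a\pi(a)$, $k=\mathrm{KL}(\pi\|y)$ and
$$\Phi(x)=\mathrm{KL}(x\|y)+\tfrac\kappa2\|x-\pi\|_1^2.$$
Suppose $\theta$ and $m$ satisfy (8), $\|\xi\|_\infty\le\tau\le1$, and $x\propto\pi^{1-\theta}y^\theta e^\xi$. Then, with $X=\sum\pi\xi^2$,
$$k-\Phi(x)\ge(\chi_0-C\tau)k-CX/\tau.$$

*Proof.* **Step 1: the case $\xi=0$.** For $t\in[0,1]$, let $\psi(t)=\log\sum\pi^{1-t}y^t$ and $z_t=\pi^{1-t}y^te^{-\psi(t)}$. Then
$$\psi''(t)=\mathrm{Var}_{z_t}\big(\log(y/\pi)\big),\qquad\mathrm{KL}(z_a\|z_b)=\int_a^b(b-t)\psi''(t)\,dt.$$
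Put $z=z_\theta$ and $\zeta=\mathrm{KL}(z\|y)$. It follows that
$$\zeta=\int_\theta^1(1-t)\psi''\,dt,\qquad k-\zeta=\int_0^\theta(1-t)\psi''\,dt\ge\mathrm{KL}(\pi\|z).\tag{11}$$

We have $m^{1-t}\le e^{\psi(t)}\le1$ and $y/\pi\le1/m$. Hence $z_t\le m^{-(1-t')}z_{t'}$ for $t'\le t$. A variance is the minimum mean squared deviation from a constant, so $\psi''(t)\le m^{-(1-t')}\psi''(t')$.

Let $\beta=1-\theta$ and $\beta'=\min\{1,8/\log(1/m)\}$. By (8), $\beta<\beta'$. For $t'\in[1-\beta',\theta]$ and $t\in[\theta,1]$, we get $\psi''(t)\le e^8\psi''(t')$. Comparing the integrals in (11) gives
$$\zeta\le\frac{e^8\beta^2}{\beta'^2-\beta^2}(k-\zeta).$$
If $\beta'<1$, then $\beta/\beta'\le\kappa/2$. If $\beta'=1$, then $\beta\le4\kappa/\log2\le6\kappa$ and $1-\beta^2\ge(1-\kappa)/4$. In either case the fraction is at most $144e^8\kappa^2/(1-\kappa)$. Pinsker's inequality and (11) now give
$$k-\Phi(z)\ge(1-\kappa)(k-\zeta)\ge\chi_0k.$$

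**Step 2: the perturbation.** Let $\upsilon=x/z-1$ and $Y=\sum z\upsilon^2$. Since $|\upsilon(a)|\le e^2(|\xi(a)|+\sum z|\xi|)$, we have $\|\upsilon\|_\infty\le C\tau$ and $Y\le C\sum z\xi^2$. Using $z\le2\pi+2(\sqrt z-\sqrt\pi)^2$ and $\mathrm{KL}(\pi\|z)\le k$, we obtain $Y\le C(X+\tau^2k)$.

By Lemma 2 and $\zeta\le k$,
$$\mathrm{KL}(x\|y)-\zeta=\mathrm{KL}(x\|z)+\sum z\upsilon\log(z/y)\le Y+\sqrt{3kY}+C\tau k.$$
Also $\|x-z\|_1\le\sqrt Y$ and $\|z-\pi\|_1\le\sqrt{2k}$. Therefore
$$\Phi(x)-\Phi(z)\le C(Y+\sqrt{kY}+\tau k)\le C(\tau k+Y/\tau)\le C(\tau k+X/\tau).\qquad∎$$

## C Proof of Theorem 1 and Corollary 1

**Theorem 1.** Rows of $p_{\pi'}$ sum to one, so we may subtract $HB/2$ from $v$ when taking differences of $q_{\pi'}$. Hence $\pi'\mapsto q_{\pi'}$ is $\epsilon_q$-Lipschitz, and each entry has an $L$-Lipschitz gradient. In particular, $\|\Gamma\|\le\epsilon_q$.

Let $h$ be the Shannon entropy. The flow equation for $d'$ and the Bellman equation for $v$ give
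$$\sum_{s,a}d'(s,a)\Big[\gamma\sum_{s'}p_{\pi'}(s'|s,a)v(s')-v(s)\Big]=-f(\pi),\qquad v(s)=\langle\pi_s,q_\pi(s,\cdot)\rangle+\lambda h(\pi_s).$$
Adding the first identity to the definition of $f(\pi')$ and using the second,
$$f(\pi')-f(\pi)=\sum_sd'(s)\big[\langle u_s,q_\pi(s,\cdot)\rangle+\lambda h(\pi'_s)-\lambda h(\pi_s)\big]+\langle d',q_{\pi'}-q_\pi\rangle.$$
The last term equals $\sum_sd'(s)\langle u_s,\Gamma_s/d(s)\rangle+R_1+R_2+R_3$, where
$$R_1=\langle d,q_{\pi'}-q_\pi\rangle-\langle\Gamma,u\rangle,\quad R_2=\langle d'-d,q_{\pi'}-q_\pi\rangle,\quad R_3=\sum_s\Big(1-\frac{d'(s)}{d(s)}\Big)\langle\Gamma_s,u_s\rangle.$$
By (3), the total coefficient of $d'(s)$ outside these remainders is
$$\lambda[\langle u_s,\log y_s\rangle+h(\pi'_s)-h(\pi_s)]=\lambda[k_s-\mathrm{KL}(\pi'_s\|y_s)].$$
So (4) holds with $R=R_1+R_2+R_3$. Lemma 1 gives
$$|R_1|\le\frac{LW^2}{4D},\qquad|R_2|\le\frac{1.71HW}{\sqrt2}\cdot\frac{\epsilon_qW}{\sqrt{2D}},\qquad|R_3|\le\frac{0.86HW}D\cdot\frac{\epsilon_qW}{\sqrt{2D}}.$$
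The last two bounds sum to at most $1.5H\epsilon_qW^2/D^{3/2}$. Condition (2) finishes the proof. ∎

**Corollary 1.** Let $\Phi_s$ be the function of Lemma 3 for the pair $\pi_s,y_s$. By (4),
$$f(\pi')-f(\pi)\ge\lambda\sum_sd_{\pi'}(s)[k_s-\Phi_s(\pi'_s)].\tag{12}$$
Taking $\pi'=y$ and using $\Phi_s(y_s)\le\kappa k_s$ proves the left side of (6).

Next take $\pi'=\pi^*$, any maximizer, and put $a=\|\pi^*_s-y_s\|_1$. The coefficient of $\lambda d_{\pi^*}(s)$ in the upper bound from (4) is at most
$$k_s-\frac{a^2}2+\frac\kappa2\big(a+\sqrt{2k_s}\big)^2\le\frac{k_s}{1-\kappa},$$
by maximizing over $a$. This proves the right side of (6).

The left side of (6) shows that $\pi^*$ is its own target. Expanding at $\pi^*$ therefore gives $\mathcal E(\pi')\ge\frac12(1-\kappa)\lambda W^2$. This proves uniqueness and, with Lemma 1, inequality (7). ∎

**The cost of the floor.** Since $q_\pi\in[0,HB]$ and $|\Gamma(s,a)|/d(s)\le\lambda/3$, we have $\log(1/y(a|s))\le\Lambda-2$. So $\Phi_s$ is at most $\Lambda$ at the uniform distribution. As $\Phi_s$ is convex and nonnegative, every floor $0<\Delta\le1/A$ satisfies
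$$\Phi_s([x]_\Delta)\le\Phi_s(x)+A\Delta\Lambda,\qquad\mathcal E([\pi^*]_\Delta)\le\lambda A\Delta\Lambda.\tag{13}$$
The second bound uses (12) at $\pi^*$. We also have
$$\|G_s\|_\infty\le\lambda(\Lambda+\log(1/m_s)).\tag{14}$$

## D Proof of Proposition 1

In Appendices D and E, $\mathsf p$ denotes any quantity bounded by $(P\log(1/\delta))^C$, with $C$ independent of $C_1,C_2,C_3$. For example, $1/\tau$, $\log(1/\Delta)$ and $\|G\|_\infty$ are all at most $\mathsf p$. Let $\hat f$ denote the returned values.

Fix a state $s$ and a most likely action $a_s$. For $a\ne a_s$, let $b=e_{s,a}-e_{s,a_s}$ and $0<t\le\pi(a|s)$. Put $d_\pm=d_{\pi\pm tb}(s)$ and $K_\pm=\mathrm{KL}(\pi_s\pm tb_s\|\pi_s)$. By (5) and Lemma 1,
$$f(\pi\pm tb)-f(\pi)=d_\pm[\pm t\langle G,b\rangle-\lambda K_\pm]+R_\pm,\tag{15}$$
where $|R_\pm|\le2\kappa\lambda t^2d_\pm$ and $|d_\pm-d(s)|\le2Ht$.

**Gradient.** Use the version with $g(s,a_s)=0$, and set $\hat g(s,a_s)=0$. For $a\ne a_s$, set
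$$\hat g(s,a)=\frac{\hat f(\pi+tb)-\hat f(\pi)}t,\qquad t=\sqrt{\sigma\pi(a|s)}.$$
This step is allowed whenever $\sigma\le\Delta$. Since $K_+\le2t^2/\pi(a|s)$, equation (15) gives
$$|\hat g(s,a)-g(s,a)|\le(2+4H\|G\|_\infty+4\lambda)\sqrt{\sigma/\pi(a|s)}.\tag{16}$$
The two errors in (9) are thus at most $\mathsf p\sqrt{\sigma/\Delta}$ and $\mathsf p\sigma$. Both are small enough when $C_3$ is large.

**Weights.** Now choose $a\ne a_s$ with $\pi(a|s)=m=m_s$, and take $t=m(\sigma/\Delta)^{1/4}$. The quantity $K=K_++K_-$ is known to the learner. The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ gives
$$K\ge t^2\Big(\frac1m+\frac1{\pi(a_s|s)}\Big)\ge t^2\max\{4,1/m\}.$$
Define
$$\hat d=\frac{2\hat f(\pi)-\hat f(\pi+tb)-\hat f(\pi-tb)}{\lambda K},\qquad\kappa_s=\kappa\min\{1,4m\},\qquad\nu_s=\frac{\kappa(1-\kappa)}{4\log(1/m)}.$$
With $Z=m|\langle G,b\rangle|/\lambda$, equation (15) yields
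$$|\hat d-d(s)|\le\kappa_sd(s)+4Ht+\frac{4\sigma m}{\lambda t^2}+4HZ.$$
The two middle terms total at most $\mathsf p(\sigma/\Delta)^{1/4}$, which is at most $\nu_sD/2$ for large $C_3$.

For the last term, (6) gives $k_s\le\mathcal E_0/((1-\kappa)\lambda D)\le1$. Lemma 2 with $\upsilon=1$ gives $Z\le5\sqrt{k_s}$, and (14) gives $Z\le2m(\Lambda+\log(1/m))$. Taking the geometric mean of these bounds,
$$Z\log(1/m)\le C\sqrt\Lambda\,k_s^{1/4}.$$
Hence $4HZ\le\nu_sD/2$ for large $C_1$, however small $m$ is.

We have shown $|\hat d/d(s)-1|\le\kappa'$, where $\kappa'=\kappa_s+\nu_s\le(1+\kappa)/2$. Set $w_s=\hat d/(1-\kappa')$. Then
$$\frac{1-\kappa}4\le\frac{1-\kappa'}{1+\kappa'}\le\theta_s\le1,\qquad(1-\theta_s)\log\frac1m\le2\kappa'\log\frac1m\le\frac{8\kappa}e+\frac\kappa2\le4\kappa.$$
This is (8). The number of queries is $1+S(A-1)+2S\le2SA$. ∎

## E Proof of Proposition 2

Because $\delta\le P^{-C_2}$, each inequality of the form $\mathsf p\,\delta^a\le1$ used below, with $a>0$ fixed, holds for large $C_2$.

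Put $\iota=\lceil\log(4SA/\eta)\rceil$. By McDiarmid's inequality, the mean of $\iota N$ i.i.d. vectors of norm at most $b$ is within $3b/\sqrt N$ of its expectation with probability at least $1-e^{-\iota}$. We use this fact at most $4SA$ times and assume that all these events hold.

**Step 1: freezing the logarithm.** For $\pi+u\in\Pi$, define
$$\phi(u)=\sum_{s,a}d_{\pi+u}(s,a)[r_{\pi+u}(s,a)-\lambda\log\pi(a|s)].$$
Replacing $f(\pi+u)$ by $\phi(u)$ cancels the KL term in (5). Thus
$$\phi(u)=\phi(0)+\langle g,u\rangle+R_1(u)+Q(u),\qquad Q=\sum_s(d'(s)-d(s))\langle G_s,u_s\rangle+R_2+R_3.$$
With $\bar L=2\kappa\lambda D$, inequality (10) gives $\|\nabla R_1(u)\|\le\bar L\|u\|$.

The function $Q$ is a sum of at most $3SA$ products of two factors. Each factor vanishes at $u=0$ and has a gradient that is bounded by $\mathsf p$ and $\mathsf p$-Lipschitz. For the occupancy factors, this follows by differentiating $d'=(1-\gamma)\rho(I-\gamma M')^{-1}$. The inverse is nonnegative with row sums $H$, and (10) gives $\gamma\epsilon_p\le1$ and $\gamma L_p\le4\lambda$. Expanding each factor to first order, for $\|u\|\le1$ we get
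$$|Q(u)-Q_2(u)|\le\mathsf p\|u\|^3,\tag{17}$$
where $Q_2$ is a quadratic form of norm at most $\mathsf p$.

To estimate $\phi(u)$, run $\pi+u$ for $\lceil H\log(2B/\delta^2)\rceil$ steps and return
$$\hat\phi(u)=(1-\gamma)\sum_t\gamma^t\Big[r_t-\lambda\sum_a(\pi+u)(a|s_t)\log\pi(a|s_t)\Big].$$
We only use $\|u\|\le2\delta^{1/3}$, so $\|u_s\|_1\log(1/\Delta)\le\log2$. Each bracket then lies in $[0,2B]$. Hence $\hat\phi\in[0,2B]$, and its bias is at most $\delta^2$.

**Step 2: light actions.** Call $(s,a)$ *heavy* if $\pi(a|s)\ge\delta^{1/3}$, and *light* otherwise. Every state has a heavy action. Use the version of $g$ that sums to zero over the heavy actions of each state.

For a light pair, let $b$ be $e_{s,a}$ minus the uniform distribution on the heavy actions of $s$. Then $g(s,a)=\langle g,b\rangle$. Estimate $(\phi(tb)-\phi(0))/t$ with $t=\delta^{3/8}$, using $\iota\lceil\delta^{-3/2}\rceil$ episodes for each value. The error as an estimate of $g(s,a)$ is at most $\mathsf p(t+\delta^{3/4}/t)\le\mathsf p\delta^{3/8}$.

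Light pairs therefore contribute at most $\mathsf p\delta^{1/3+3/4}\le\tau\lambda D\delta/2$ to the sum in (9).

**Step 3: heavy actions.** Let $E\subseteq\mathcal L_0$ consist of the vectors supported on heavy pairs. The heavy part of $g$ is its orthogonal projection onto $E$.

The form $\xi\mapsto\sum\pi\xi^2$ on $E$ has trace at most $S$, so its $i$-th largest eigenvalue is at most $S/i$. Take an orthonormal eigenbasis, and let $E_j$ be spanned by the vectors with indices $2^j\le i<2^{j+1}$. There are at most $J=\lfloor\log_2(SA)\rfloor+1$ such blocks. Block $j$ has dimension $n_j\le2^j$ and eigenvalues at most $S2^{-j}$. Set
$$N=\Big\lceil\Big(\frac{256JS\kappa B}{\tau\delta}\Big)^2\Big\rceil,\qquad t_j^2=\frac{2^jB}{\bar L\sqrt N}.$$
Then $\sqrt\delta/\mathsf p\le t_j\le\mathsf p\sqrt\delta\le\delta^{1/3}$, so perturbations in $E$ of length $t_j$ are feasible.

Estimate the projection of $g$ onto $E_j$ by averaging $\iota N$ independent copies of
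$$\frac{n_j}{t_j}\hat\phi(t_jU)\,U,\qquad U\text{ uniform on the unit sphere of }E_j.$$
The terms of $\phi$ contribute to the expectation as follows.

- The linear term gives the desired projection.
- The constant and $Q_2$ give zero by symmetry.
- By the divergence theorem, $R_1$ gives the average of its projected gradient over the ball of radius $t_j$ in $E_j$. This has norm at most $\bar Lt_j$.
- The error in (17) and the truncation bias give at most $\mathsf p\,t_j^2+n_j\delta^2/t_j\le\bar Lt_j$.

The sampling error is at most $6\cdot2^jB/(t_j\sqrt N)=6\bar Lt_j$. So the total error in block $j$ is at most $8\bar Lt_j$. The blocks are orthogonal for the weighted form, and their contribution to (9) is at most
$$\sum_jS2^{-j}(8\bar Lt_j)^2\le\frac{64JS\bar LB}{\sqrt N}\le\frac{\tau\lambda D\delta}2.$$
Every coordinate error, light or heavy, is at most $\mathsf p\delta^{3/8}\le\tau\lambda D$. This proves (9).

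**Step 4: weights.** Normalized discounted visit counts from $\iota\lceil1/\delta\rceil$ episodes of $\pi$ estimate each $d(s)$ within $4\sqrt\delta\le\nu_sD$. Divide the estimate by $1-\nu_s$ to obtain $w_s$. Then (8) follows as in Appendix D, with $\kappa'=\nu_s$.

Since $N\ge\delta^{-2}/\mathsf p$, all steps together use at most $2\iota JN$ episodes. Multiplying by the episode length proves the claim. ∎

## F Proof of Theorem 2

**Step 1: warm start.** Put $\Delta_0=\mathcal E_0/(2\lambda A\Lambda)\ge\Delta$ and $\epsilon_1=D\mathcal E_0/8$. For $\pi\in\Pi_{\Delta_0}$, equations (5) and (14) and Lemma 1 give
$$|f(\pi+u)-f(\pi)-\langle g,u\rangle|\le\ell_0\|u\|^2,\qquad\ell_0=2HA\lambda\Big(\Lambda+\log\frac1{\Delta_0}\Big)+\frac\lambda{\Delta_0}+\lambda A.$$
The proof of (16) did not use $\mathcal E(\pi)\le\mathcal E_0$. So $SA$ evaluations of accuracy $P^{-C}$ give $\hat g$ with $|\langle\hat g-g,\pi'-\pi\rangle|\le\epsilon_1$ for all $\pi'\in\Pi$.

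Start at the uniform policy. Let $\tilde\pi$ maximize $\langle\hat g,\cdot\rangle$ over $\Pi_{\Delta_0}$, and stop if $\langle\hat g,\tilde\pi-\pi\rangle\le3\epsilon_1$. Otherwise move to $\pi+\alpha(\tilde\pi-\pi)$, with $\alpha=\epsilon_1/(2S\ell_0)$, and repeat.

Since $\|\tilde\pi-\pi\|^2\le2S$, each move increases $f$ by at least $2\alpha\epsilon_1-2S\ell_0\alpha^2=\alpha\epsilon_1$. The procedure therefore stops within $B/(\alpha\epsilon_1)\le P^C$ moves.

At termination, (5) and Pinsker's inequality give, for all $\pi'\in\Pi_{\Delta_0}$,
$$f(\pi')-f(\pi)\le\sum_s\frac{d'(s)}{d(s)}\langle g_s,u_s\rangle\le\frac1D\max_{\bar\pi\in\Pi_{\Delta_0}}\langle g,\bar\pi-\pi\rangle\le\frac{4\epsilon_1}D=\frac{\mathcal E_0}2.$$
The second inequality holds because the maximum splits into nonnegative maxima over the states. Taking $\pi'=[\pi^*]_{\Delta_0}$ and using (13) gives $\mathcal E(\pi)\le\mathcal E_0$.

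In the sample model, obtain each evaluation by averaging truncated discounted sums of $r_t+\lambda h(\pi_{s_t})\in[0,B]$. By Hoeffding's inequality, $P^C\log(2/\eta)$ transitions suffice in total, with failure probability $\eta/2$.

**Step 2: one round.** Suppose that $\pi\in\Pi_\Delta$, $\mathcal E(\pi)\le\mathcal E_0$ and $(\hat g,w)$ is accurate. Then
$$x_s\propto\pi_s^{1-\theta_s}y_s^{\theta_s}e^{\xi_s},\qquad\xi_s=\frac{\hat g_s-g_s}{\lambda w_s}.$$
Since $w_s\ge d_\pi(s)\ge D$, condition (9) gives
$$\|\xi_s\|_\infty\le\tau,\qquad\lambda\sum_sd_\pi(s)\sum_a\pi(a|s)\xi_s(a)^2\le\tau\delta.$$
Let $\pi^+$ be the new policy. Combining (12), (13) and Lemma 3, with $\lambda A\Delta\Lambda=\delta$,
$$f(\pi^+)-f(\pi)\ge(\chi_0-C\tau)\lambda\sum_sd_{\pi^+}(s)k_s-C\delta\max_s\frac{d_{\pi^+}(s)}{d_\pi(s)}.\tag{18}$$
Choose $c_1$ so that $C\tau\le\chi_0/2$. Then (18) gives the crude bound $\mathcal E(\pi^+)\le\mathcal E_0+C\delta/D\le2\mathcal E_0$.

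For large $C_1$, inequality (7) now puts both $d_\pi(s)$ and $d_{\pi^+}(s)$ within a factor $1\pm\kappa/2$ of $d_{\pi^*}(s)$. Substituting this and (6) into (18),
$$\mathcal E(\pi^+)\le(1-\chi)\mathcal E(\pi)+C\delta,\qquad\chi=(1-\kappa/2)(1-\kappa)(\chi_0-C\tau).\tag{19}$$
Here $\chi\ge c(1-\kappa)^3$ and $1-\chi\le C(\kappa+\tau)$.

**Step 3: iteration.** Choose $c_2$ so that the term $C\delta$ in (19) is at most $\frac\chi2\min\{\epsilon/H,\mathcal E_0\}$. Then the condition $\mathcal E\le\mathcal E_0$ is preserved, and after $T$ rounds
$$\mathcal E(\pi)\le(1-\chi)^T\mathcal E_0+\frac\epsilon{2H}.$$
Since $\mathcal E_0\le1/(2H)$, the output is $\epsilon$-PO for
$$T=\Big\lceil\frac{\log(1/\epsilon)}{\log(1/(1-\chi))}\Big\rceil.$$

In the evaluation model $\tau\le\kappa$, so
$$\log\frac1{1-\chi}\ge\max\Big\{\chi,\log\frac1{C\kappa}\Big\}\ge c(1-\kappa)^3\log\frac2\kappa.$$
Proposition 1 then gives (a).

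In the sample model $T\le C(1-\kappa)^{-3}\log(1/\epsilon)$. Apply Proposition 2 with failure probability $\eta/(2T)$ in each round. Part (b) follows from $(\tau\delta)^{-2}\le C(1-\kappa)^{-10}(H^2/\epsilon^2+P^{2C_2})$. ∎

## G Proof of Theorem 3

### G.1 Part (a): Samples

**The instances.** Half of the states are *good*, with reward one, and the others are *bad*, with reward zero. Let $\rho$ be uniform and put $p_0=(1-\gamma)/(2\gamma)\le\min\{1/2,1/H\}$.

For a function $\varphi$ on $\Pi$ with $|\varphi|\le1/8$, the next state is good with probability $1-p_0+4p_0\varphi(\pi)$ from a good state and $p_0+4p_0\varphi(\pi)$ from a bad state. It is uniform within its class.

The flow equation shows that the good states have total occupancy $\frac12+\varphi(\pi)$. Hence $d_\pi(s)=(1\pm2\varphi(\pi))/S\in[\frac3{4S},\frac5{4S}]$ and
$$f(\pi)=f_0+\varphi(\pi)-\lambda\sum_sd_\pi(s)\,\mathrm{KL}(\pi_s\|\mathrm{unif}),\qquad f_0=\tfrac12+\lambda\log A.\tag{20}$$

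In each state, form $\lfloor A/2\rfloor$ disjoint pairs of actions. This gives $n=S\lfloor A/2\rfloor$ orthonormal vectors $b_i=(e_{s,a}-e_{s,a'})/\sqrt2$. Set
$$\alpha=\frac{\lambda A}S,\qquad\ell=\frac{\kappa\lambda}{4SB},\qquad t^2=\frac{40\alpha\epsilon}{Hn\ell^2},\qquad z_i(\pi)=\sin\frac{\langle\pi,b_i\rangle}t.$$
For $\omega\in\{\pm1\}^n$, take $\varphi=\ell t^2\langle\omega,z\rangle$.

The Hessian of $\varphi$ has norm at most $\ell$. So we may take $L_p=8p_0\ell/S$, which gives $L=2B\ell$ and $L/(2D)=\kappa\lambda/2$. Its gradient has norm at most $\ell t\sqrt n$. For $\epsilon\le P^{-C}$, the second term of (2) is therefore at most $\kappa\lambda/2$, and also $|\varphi|\le1/8$ and $t\le1/A$. All these instances are $\kappa$-dominated.

**An $\epsilon$-PO policy is correlated with $\omega$.** Put $\beta=\ell/(5\alpha)\le1$, and evaluate (20) at $\mathrm{unif}+t\beta\sum_i\omega_ib_i$. The $\chi^2$ bound on KL and $\sin\beta\ge\beta/2$ give
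$$\max f-f_0\ge nt^2\Big(\frac{\ell\beta}2-\frac54\alpha\beta^2\Big)=\frac{nt^2\ell^2}{20\alpha}=\frac{2\epsilon}H.$$

For any $\pi$, some action in pair $i$ has probability at distance at least $t|z_i|/\sqrt2$ from $1/A$. Since $t\le1/A$, that action contributes at least $At^2z_i^2/12$ to $\sum_a(\sqrt{\pi(a|s)}-\sqrt{1/A})^2$. Thus
$$f(\pi)-f_0\le t^2\Big(\ell\langle\omega,z\rangle-\frac\alpha{16}\|z\|^2\Big).$$
Every $\epsilon$-PO policy therefore satisfies
$$\ell\langle\omega,z\rangle\ge\frac{n\ell^2}{40\alpha}+\frac\alpha{16}\|z\|^2\ge\frac{\ell\sqrt n\|z\|}{13},$$
and in particular $z\ne0$.

Let $\hat z=z/\|z\|$ at the algorithm's output, with $\hat z=0$ if $z=0$. For uniform $\omega$, correctness implies
$$\mathbb E\langle\omega,\hat z\rangle/\sqrt n\ge0.95/13-0.05>1/50.\tag{21}$$

**Information bound.** Let $\mathrm{TV}$ be the largest total variation distance between the output laws for two sign vectors that differ in one coordinate. For two such laws $\mathbb P_\pm$, Cauchy–Schwarz gives
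$$\tfrac12\Big|\int\hat z_i\,d(\mathbb P_+-\mathbb P_-)\Big|\le\Big(\mathrm{TV}\cdot\tfrac12\int\hat z_i^2\,d(\mathbb P_++\mathbb P_-)\Big)^{1/2}.$$
Averaging over the other signs gives $\mathbb E[\omega_i\hat z_i]\le(\mathrm{TV}\cdot\mathbb E\hat z_i^2)^{1/2}$. Summing over $i$ bounds the left side of (21) by $\sqrt{\mathrm{TV}}$. Hence $\mathrm{TV}\ge1/2500$.

Flipping one sign changes the probability of a good next state by at most $8p_0\ell t^2$. The corresponding Bernoulli variance is at least $p_0/4$. Each transition thus contributes at most $256p_0\ell^2t^4$ to the KL divergence between the two transcripts, and nothing else contributes. By the chain rule and Pinsker's inequality, the number of transitions is at least
$$\frac c{p_0\ell^2t^4}\ge\frac{cH^3}{\epsilon^2}\Big(\frac{n\ell}\alpha\Big)^2\ge\frac{c\,\kappa^2S^2H^3}{B^2\epsilon^2}.$$

Finally, by (20), each of these value functions is uniformly within $2HBn\ell t^2=320AB^2\epsilon/\kappa$ of the one with $\varphi=0$. An evaluation oracle with that tolerance can answer independently of $\omega$, which contradicts (21). ∎

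### G.2 Part (b): Evaluations

In (b) and (c), let $\rho$ and all transitions be uniform, and let $r_\pi(s,a)=\frac12+\varphi(\pi)$. A query reveals nothing beyond $\varphi(\pi)$. We have
$$f=\tfrac12+\varphi+h_0,\qquad h_0(\pi)=\frac\lambda S\sum_sh(\pi_s),$$
and (2) becomes
$$\tfrac S2\,\mathrm{Lip}(\nabla\varphi)+3HS^2\sqrt A\,\mathrm{Lip}(\varphi)\le\kappa\lambda.\tag{22}$$

**The instances.** Put $n=S(A-1)$, $\ell=c\kappa\lambda/S$ and $\beta=\ell S/(400\lambda A)$, with $c$ small. Let $\varrho_j=\varrho_0\beta^j$, where $\varrho_0=P^{-C'}\le1/(2A)$ and $C'$ is a large absolute constant.

Draw $U_0,U_1,\dots$ independently and uniformly from the unit ball of $\mathcal L_0$, and set $\vartheta_j=\sum_{i<j}\ell\varrho_iU_i$. Let $x_j$ maximize $h_0+\langle\vartheta_j,\cdot\rangle$. It is a softmax policy, so $\nabla h_0(x_j)=-\vartheta_j$. Let $\mathbb B_j$ be the closed ball of radius $\varrho_j$ around $x_j$.

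The function $h_0$ is $(\lambda/S)$-strongly concave, so $\|x_{j+1}-x_j\|\le\varrho_j/4$. Hence $\mathbb B_{j+1}$ lies within distance $\varrho_j/2$ of $x_j$. Fix a smooth cutoff $\psi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$, and define
$$\varphi=\sum_{j<J}\varphi_j,\qquad\varphi_j(\pi)=\ell\varrho_j\langle U_j,\pi-x_j\rangle\,\psi(\|\pi-x_j\|/\varrho_j).$$
The Hessians of the $\varphi_j$ have norm at most $C\ell$ and are nonzero on disjoint annuli. Also $\mathrm{Lip}(\varphi)\le C\ell\varrho_0$. So (22) holds, the rewards lie in $[0,1]$, and $f$ is $\lambda/(2S)$-strongly concave. Its maximizer is $x_J$, because $\nabla\varphi(x_J)=\vartheta_J$.

Take the largest $J$ with $H\lambda\varrho_J^2/(4S)\ge\epsilon$. Every $\epsilon$-PO policy lies in $\mathbb B_J$. For $\epsilon\le P^{-C}$, we have $J\ge c\log(1/\epsilon)/\log(A/\kappa)$.

**Each level costs order $n$ queries.** Count the output as a final query, and let $T_j$ be the index of the first query in $\mathbb B_j$. Condition on the algorithm's randomness and on $U_0,\dots,U_{j-1}$. These determine $T_j$, and $U_j$ is still uniform. Suppose $T_j<\infty$.

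Simulate the algorithm on $\sum_{i\le j}\varphi_i$. The simulation agrees with the true run up to and including the choice of query $T_{j+1}$. From time $T_j$ on, each answer reveals at most one linear measurement of $U_j$. Query $T_j+i$ is therefore a function of the first $i$ coordinates of $U_j$ in an adaptively chosen orthonormal basis. By rotational invariance, the coordinates of $U_j$ in that basis are uniform on the unit ball.

The gradient of $h_0$ is $(2\lambda A/S)$-Lipschitz on $\mathbb B_0$. So any $\pi\in\mathbb B_{j+1}$ satisfies
$$\Big\|U_j+\frac{\nabla h_0(\pi)+\vartheta_j}{\ell\varrho_j}\Big\|\le\frac1{200}.$$
Let $\mathsf v_i$ be the volume of the $i$-dimensional unit ball. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\mathsf v_i\mathsf v_{n-i}\le2^{n/2}\mathsf v_n$. For $i\le n/2$, query $T_j+i$ thus lies in $\mathbb B_{j+1}$ with probability at most
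$$\frac{\mathsf v_i\mathsf v_{n-i}}{\mathsf v_n}\,200^{-(n-i)}\le10^{-n}.$$

A union bound gives $\Pr(T_{j+1}\le T_j+n/2<\infty)\le1/10$. By Markov's inequality, with probability at least $4/5$ this event occurs for at most $J/2$ levels. In that case, reaching $\mathbb B_J$ requires at least $nJ/4$ evaluations. A correct algorithm must therefore allow that many. ∎

### G.3 Part (c): The Threshold

Write $\pi_s=(\frac12+\frac{x_s}{\sqrt2},\frac12-\frac{x_s}{\sqrt2})$, so that $x$ is an isometric coordinate system on $\Pi$. The function $K(x_s)=\log2-h(\pi_s)$ satisfies $K''(x)=2/(1-2x^2)$.

Let $\bar K$ equal $K$ on $[-t,t]$ and follow its tangent lines outside this interval. Set $\varphi_0=\frac\lambda S\sum_s\bar K(x_s)$. Then $\varphi_0+h_0$ is constant on the cube $[-t,t]^S$ and no larger elsewhere. For $t\le1/2$,
$$\mathrm{Lip}(\nabla\varphi_0)\le\frac{2\lambda}{S(1-2t^2)},\qquad\mathrm{Lip}(\varphi_0)\le\frac{4\lambda t}{\sqrt S}.$$
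With $t=P^{-C'}$ and $C'$ large, $\varphi_0$ contributes at most $\lambda(1+\kappa)/2$ to the left side of (22).

Put $\varrho^2=32S\epsilon/(H\lambda(\kappa-1))$. The cube contains $\lfloor t/\varrho\rfloor^S$ disjoint open balls of radius $\varrho$. Choose one uniformly at random, with center $x^0$, and set
$$\varphi=\varphi_0+\frac{2\epsilon}H\Big(1-\frac{\|x-x^0\|^2}{\varrho^2}\Big)_+^2.$$
The gradient of the added bump is $16\epsilon/(H\varrho^2)$-Lipschitz and has norm at most $4\epsilon/(H\varrho)$. The first bound contributes $\lambda(\kappa-1)/4$ to (22). For $\epsilon\le P^{-C}$, the second contributes no more than that, and the rewards lie in $[0,1]$. The instance is therefore $\kappa$-dominated.

Every $\epsilon$-PO policy lies in the chosen ball, and all answers outside it agree with $\varphi_0$. An algorithm with $N$ queries thus succeeds with probability at most $(N+1)/\lfloor t/\varrho\rfloor^S$. For large $C$ we have $t/\varrho\ge8(P^C\epsilon)^{-1/2}\ge8$, so correctness requires $N\ge(P^C\epsilon)^{-S/2}$. ∎
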